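# Optimal Rates for Multiclass Learning with Arbitrary Lipschitz Metrics and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass learning when the objective and the constraints are functions of the confusion matrix. The learner has $N$ labeled examples and a cost-sensitive learning oracle with error $\rho$. Narasimhan et al. (2022) proved convergence rates in this model for convex and ratio-of-linear objectives with convex, strictly feasible constraints. Their statistical error grows polynomially with the number of classes $n$. We allow any Lipschitz objective and any feasible family of Lipschitz constraints, and show that the optimal error is, up to logarithmic factors,
$$
\rho+\frac{1+\min\{n,(\rho N)^{1/3}\}}{\sqrt N}.
$$
In particular, the error is at most $\tilde O(\rho+\rho^{1/3}N^{-1/6}+N^{-1/2})$ for every $n$. The middle term is absent for convex problems and unavoidable in general. The upper bound comes from an estimator of the set of achievable confusion matrices that integrates the oracle's answers along random paths of loss matrices. The lower bound holds for all learners, however many oracle calls they make.

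## 1 Introduction

Classifiers are often judged by quantities that are not averages of a loss over examples. The H-mean is used when classes are imbalanced, and the macro $F_1$-measure is standard in text categorization. A deployed classifier may also have to meet requirements on precision, coverage or fairness. All of these are functions of the confusion matrix, and many of them are not convex.

Narasimhan et al. (2022) reduce such problems to calls to a *linear minimization oracle* (LMO), that is, a cost-sensitive learner. Suppose the oracle is $\rho$-optimal and reports confusion matrices with entrywise error $\rho'$. Their main theorems give optimality and feasibility gaps converging to $O(\rho+n\rho')$. For a plug-in oracle, they bound the second term by $O(n^2\sqrt{\log n\log N/N})$ at constant confidence. The objective must be convex or a ratio of linear functions, and the constraints must be convex and strictly feasible. They ask whether the dependence on the oracle's errors is optimal, how many calls are necessary, and how to handle very many classes. This leads to the following question:

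> *How accurately can an arbitrary Lipschitz metric be optimized, under arbitrary Lipschitz constraints, from $N$ examples and a $\rho$-approximate oracle?*

We show that the answer is, up to logarithmic factors,
$$
R(n,\rho,N)=\rho+\frac{1+\min\{n,(\rho N)^{1/3}\}}{\sqrt N}. \tag{1}
$$
Equivalently, once $\epsilon$ exceeds a constant multiple of $\rho$, the number of examples needed for error $\epsilon$ is $\tilde\Theta(\epsilon^{-2}\min\{n^2,\,1+\rho^2/\epsilon^4\})$.

A non-convex metric can have its optimum anywhere in the set of achievable confusion matrices, so we estimate the whole set. This amounts to estimating the optimal cost for all loss matrices at once. The oracle's answer can change arbitrarily with its input, so its classifiers need not satisfy a useful uniform convergence bound. Adding Gaussian noise to the loss matrix restores uniform convergence but changes the optimal cost. Our main idea is to estimate this change too, by summing directional derivatives along the path back to the original matrix.

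### 1.1 Further Related Work

Existing rates fall into two groups.

The first group relies on convex or fractional structure. Narasimhan et al. (2015) introduced Frank–Wolfe and bisection methods for multiclass metrics, and Narasimhan et al. (2022), the work closest to ours, treats constraints and general oracles. Kotłowski et al. (2024, 2026) analyze online plug-in methods. The later paper obtains sampling error $O(N^{-1/2})$ for smooth concave and linear-fractional utilities, together with an $\Omega(N^{-1/2})$ lower bound. Chzhen et al. (2025) give finite-sample guarantees for post-processing under linear constraints. Agrawal and Devanur (2015) give primal-dual methods for online stochastic convex programs. We use their method as a subroutine, and it also yields the rate for convex problems recorded in Section 4.1.

The second group does not need convexity but depends on the form of the classifier. Narasimhan et al. (2015) show that a brute-force plug-in search is consistent for monotonic metrics under a continuity assumption. Lei et al. (2019) prove uniform bounds for Lipschitz functions of linear scores with logarithmic dependence on $n$. Such bounds can be applied to a plug-in oracle, but not to a black-box approximate one.

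Our estimator draws on three known ideas: PAC-Bayes bounds with Gaussian perturbations (Langford and Shawe-Taylor, 2002; Catoni, 2007), their use at several scales (Audibert and Bousquet, 2007), and the integral form of the envelope theorem (Milgrom and Segal, 2002). To our knowledge, the estimator and the rate (1) are new.

### 1.2 Contributions

- We estimate the optimal cost uniformly over loss matrices of Euclidean norm at most one, with error $\tilde O(\rho+\rho^{1/3}N^{-1/6}+N^{-1/2})$ for any $\rho$-approximate oracle (Section 3).
- We obtain optimality and feasibility gaps $\tilde O(R)$ for all Lipschitz problems. Neither convexity nor strict feasibility is needed, and the gaps do not depend on the number of constraints (Section 4).
- We prove a lower bound $\Omega(R)$ for all $n$, $\rho$ and $N$. Our general algorithm makes exponentially many oracle calls, and we show that error $O(\rho)$ requires this (Section 5).
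- We treat plug-in oracles and group fairness, and give a variant with polynomially many calls and error $O(\sqrt\rho)+\tilde O(N^{-1/2})$ (Section 6).

The longer proofs are collected in Appendix A.

## 2 Preliminaries and Examples

**Notations.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and let $d=n^2$. We identify $n\times n$ matrices with vectors in $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. The probability simplex $\Delta_d$ has diameter $\sqrt2$. Basis vectors are $e_i$, and logarithms are natural. The notation $\tilde O$ hides powers of $\log n$ and $\log N$.

### 2.1 Metrics and Constraints Based on the Confusion Matrix

Let $D$ be a distribution on $\mathcal X\times[n]$, with $\eta_i(x)=\mathbf P(Y=i\mid X=x)$. A classifier is a measurable map $h:\mathcal X\to\Delta_n$. Its confusion matrix, and the empirical version on a sample of size $N$, are
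$$
C[h]=\mathbf E\big[e_Yh(X)^\top\big],\qquad \hat C[h]=\frac1N\sum_{\ell=1}^Ne_{y_\ell}h(x_\ell)^\top .
$$
The set $\mathcal C=\{C[h]\}\subseteq\Delta_d$ of achievable confusion matrices is convex. It is compact because the classifiers form a weakly compact subset of $L^2$.

Given $\psi,\phi_1,\dots,\phi_K:\Delta_d\to\mathbb R$, the learning problem is
$$
\psi^*=\min\{\psi(C):C\in\mathcal C,\ \phi_k(C)\le0\text{ for all }k\}.
$$
We assume that it is feasible, and we allow $K=0$. The *regret* of $h$ is $\psi(C[h])-\psi^*$.

**Example.** The macro $F_1$ loss is $1-\frac1n\sum_i 2C_{ii}/(\sum_jC_{ij}+\sum_jC_{ji})$. It is Lipschitz once its denominators are clipped from below, which changes nothing on $\mathcal C$ if the clipping level is at most the smallest class prior. In general it is neither convex nor ratio-of-linear. As in earlier work, the Lipschitz constant of a particular metric may depend on $n$.

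### 2.2 Linear Minimization Oracles

For a loss matrix $W$, let $H(W)=\min_{C\in\mathcal C}\langle W,C\rangle$. This function is concave, and $|H(W)-H(W')|\le\|W-W'\|_\infty$.

**Definition 1 (Approximate LMO).** A $\rho$-approximate LMO assigns to each $W\in[0,1]^{d}$ a classifier $\Omega(W)$, jointly measurable in $(W,x)$, such that $\langle W,C[\Omega(W)]\rangle\le H(W)+\rho$.

This is the oracle of Narasimhan et al. (2022), conditioned on its training sample and on its success event. The learner's examples are drawn independently of that sample. We do not use the oracle's reported confusion matrices, so $\rho'$ does not appear in our bounds.

For a real matrix $W\neq0$, let $g_W$ be the oracle's answer to the matrix with entries $(W_{ij}+\|W\|_\infty)/(2\|W\|_\infty)$. Let $g_0=\Omega(0)$. The entries of a confusion matrix sum to one, so
$$
H(W)\le\langle W,C[g_W]\rangle\le H(W)+2\rho\|W\|_\infty . \tag{2}
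$$

## 3 Estimating the Achievable Confusion Matrices

The function $H$ determines $\mathcal C$, since the minimax theorem gives
$$
\operatorname{dist}(\xi,\mathcal C)=\max_{\|W\|\le1}\{H(W)-\langle W,\xi\rangle\}. \tag{3}
$$
We therefore estimate $H$ on a finite subset $\mathcal N$ of the unit ball.

### 3.1 Naïve Approach

The direct estimate is $\langle W,\hat C[g_W]\rangle$. By (2), Hoeffding's inequality and a union bound, with probability at least $1-\delta$ its error on all of $\mathcal N$ is at most
$$
\alpha_{\rm naive}=2\rho+\sqrt{2\log(2|\mathcal N|/\delta)/N}. \tag{4}
$$
For a net of the ball, $\log|\mathcal N|$ is at least of order $n^2$.

### 3.2 Path Estimator

Let $G$ be a matrix of independent standard Gaussians. Averaging over the classifiers $g_{W+sG}$ brings the uniform sampling error down to order $1/(s\sqrt N)$, at the price of a bias of order $s\sqrt{\log d}$. This alone gives only the rate $N^{-1/4}$.

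However, $\langle G,C[g_{W+sG}]\rangle$ is an approximate derivative of $s\mapsto H(W+sG)$. Summing these derivatives over a grid removes most of the bias. Each grid point contributes an oracle error $O(\rho)$, which limits the length of the path.

Set
$$
\lambda=\sqrt{6\log d},\qquad \epsilon=\rho+\Big(\frac{\rho\lambda}{\sqrt N}\Big)^{1/3}+\frac1{\sqrt N}.
$$
If $\epsilon>1$, put $\hat H=0$. Otherwise let
$$
M=\lfloor\min\{\epsilon/\rho,\,1/\epsilon\}\rfloor,\qquad \kappa=\epsilon/\lambda,\qquad s_t=t\kappa,
$$
where $\epsilon/0=\infty$, and define
$$
\hat H(W)=\mathbf E_G\Big[\big\langle W+s_MG,\hat C[g_{W+s_MG}]\big\rangle-\kappa\sum_{t=1}^M\big\langle G,\hat C[g_{W+s_tG}]\big\rangle\Big]. \tag{5}
$$

**Theorem 2 (Accuracy of the path estimator).** Let $\Omega$ be a $\rho$-approximate LMO, and let $\mathcal N$ be any finite subset of the unit ball. With probability at least $1-\delta$,
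$$
\max_{W\in\mathcal N}|\hat H(W)-H(W)|\le\alpha_{\rm path}:=17\epsilon+\frac{\lambda(11+2\log N)+3\sqrt{2\log(1/\delta)}}{\sqrt N}.
$$

*Proof.* See Appendix A.1. ∎

The bound does not depend on $|\mathcal N|$.

## 4 Algorithms for Constrained Problems

Table 1 compares the guarantees. A confusion matrix estimated from $N$ examples has $\rho'$ at least of order $N^{-1/2}$ in the worst case.

**Table 1.** Optimality and feasibility gaps at constant confidence. All functions are Lipschitz. Constants, including the Lipschitz, smoothness and strict feasibility parameters, are omitted.

| Method | Further assumptions | Gap | LMO calls |
|---|---|---|---|
| SplitFW (Narasimhan et al., 2022) | convex, smooth $\psi$, strictly feasible | $\epsilon+\sqrt{\rho+n\rho'}$ | $1/\epsilon^2$ |
| ConGDA (Narasimhan et al., 2022) | convex, strictly feasible | $\epsilon+\rho+n\rho'$ | $K/\epsilon^2$ |
| Proposition 4 | convex, strictly feasible | $\rho+N^{-1/2}$ | $N$ |
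| Theorem 5 | none | $\tilde O(R(n,\rho,N))$ | $N^{O(d)}$ |
| Section 6.2 | none | $\sqrt\rho+\tilde O(N^{-1/2})$ | $n\sqrt N$ |

### 4.1 One-pass Algorithm for Convex Metrics

The following subroutine is the method of Agrawal and Devanur (2015), run with an approximate oracle and converted to a batch classifier.

**Algorithm 1 (One-pass dual ascent).** The input is a convex 1-Lipschitz $F:\Delta_d\to\mathbb R$ and $N$ examples. Start from $W_1=0$. For $t=1,\dots,N$:

1. Set $h_t=g_{W_t}$ and $Z_t=e_{y_t}h_t(x_t)^\top$.
2. Choose $\xi_t\in\arg\max_{\xi\in\Delta_d}\{\langle W_t,\xi\rangle-F(\xi)\}$.
3. Let $W_{t+1}$ be the projection of $W_t+(Z_t-\xi_t)/\sqrt{2N}$ onto the unit ball.

Output $\bar h=\frac1N\sum_th_t$.

**Lemma 3 (Convergence of Algorithm 1).** With probability at least $1-\delta$,
$$
F(C[\bar h])\le\min_{\mathcal C}F+\zeta,\qquad\text{where }\zeta=2\rho+5\sqrt{\log(3/\delta)/N}.
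$$

**Proposition 4 (Convex problems).** Let $\psi:\Delta_d\to[0,1]$ and all $\phi_k$ be convex and $L$-Lipschitz. Suppose some $C'\in\mathcal C$ has $\max_k\phi_k(C')\le-r<0$. Put $L'=L(1+2/r)$, and run Algorithm 1 with $F=(\psi+\frac2r\max\{0,\phi_1,\dots,\phi_K\})/L'$. With probability at least $1-\delta$, the regret is at most $L'\zeta$, and $\phi_k(C[\bar h])\le rL'\zeta$ for all $k$.

*Proofs.* See Appendix A.2. ∎

### 4.2 Algorithm for General Lipschitz Metrics

For a general problem, we select a target matrix from an estimate of $\mathcal C$. Finding a classifier close to that target is then a convex problem.

**Algorithm 2 (Estimate, select and track).** The input is $\psi,\phi_1,\dots,\phi_K$, the parameters $\rho,\delta$, and independent samples $S_1,S_2$ of size $N$ each.

1. Fix an $N^{-1/2}$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3\sqrt N)^d$. Put $\alpha=\min\{\alpha_{\rm naive},\ \alpha_{\rm path}+N^{-1/2}\}$.
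2. Using $S_1$, compute on $\mathcal N$ the estimator $\hat H$ that attains this minimum. In (5), replace $\mathbf E_G$ by an average over $\lceil9N|\mathcal N|/\delta\rceil$ independent draws.
3. Let $\hat{\mathcal C}=\{\xi\in\Delta_d:\langle W,\xi\rangle\ge\hat H(W)-\alpha\text{ for all }W\in\mathcal N\}$.
4. Let $\hat\xi$ minimize $\psi$ over $\{\xi\in\hat{\mathcal C}:\phi_k(\xi)\le0\text{ for all }k\}$. If this set is empty, take any $\hat\xi\in\Delta_d$.
5. Run Algorithm 1 on $S_2$ with $F(C)=\|C-\hat\xi\|$, and output its classifier $\bar h$.

**Theorem 5 (Convergence for arbitrary Lipschitz problems).** Let $N\ge2$, let $\psi,\phi_1,\dots,\phi_K$ be $L$-Lipschitz, and let $\Omega$ be a $\rho$-approximate LMO. Define
$$
\mathcal E=\rho+\min\left\{\Big(\frac{\rho^2\log d}{N}\Big)^{1/6}+\log N\sqrt{\frac{\log d}{N}},\ \ \sqrt{\frac{d\log N}{N}}\right\}+\sqrt{\frac{\log(1/\delta)}{N}} .
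$$
There is an absolute constant $c$ such that, with probability at least $1-3\delta$, Algorithm 2 satisfies

**Optimality:** $\ \psi(C[\bar h])\le\psi^*+cL\mathcal E$;

**Feasibility:** $\ \phi_k(C[\bar h])\le cL\mathcal E$ for all $k$.

*Proof.* See Appendix A.3. ∎

At constant confidence, $\mathcal E=O(R(n,\rho,N)\sqrt{\log n}\,\log N)$. The guarantee is statistical: step 2 makes $N^{O(d)}/\delta$ oracle calls, and step 4 is a non-convex program.

## 5 Lower Bounds

In this section a learner may be randomized and may output any classifier. It knows $\mathcal X$, $\psi$ and $\rho$, and it can evaluate the oracle's classifiers anywhere. Letting the oracle also report empirical confusion matrices on the $N$ examples would give it no further information. Both bounds hold without constraints.

### 5.1 Dependence on the Oracle Error and the Sample Size

**Theorem 6 (Optimality of the rate).** There is an absolute constant $c>0$ such that the following holds. For all $n\ge2$, $N\ge1$ and $\rho\in[0,1]$, there exist an instance space, a 1-Lipschitz metric, a finite family of distributions, and a single oracle that is $\rho$-approximate for all of them, with this property. Every learner with $N$ examples has regret at least $cR(n,\rho,N)$, with probability at least $1/7$, on some member of the family.

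If $R$ is replaced by $\rho+N^{-1/2}$, the metric can be taken convex.

*Proof.* See Appendix A.4. ∎

Thus the rate in Proposition 4 is optimal, and Theorem 5 is optimal up to logarithms. The two rates differ polynomially. With $N=\rho^{-2}$ and $n\ge\rho^{-1/3}$, the optimal error has order $\rho$ for convex metrics and about $\rho^{2/3}$ for general ones. With $n\ge1/\rho$, reaching error $O(\rho)$ takes about $\rho^{-2}$ and $\rho^{-4}$ examples, respectively.

### 5.2 Number of Oracle Calls

**Theorem 7 (Exponentially many calls are necessary).** Let $J\ge2$ and $q\ge1$ be integers, and put $n=2q+2$ and $\rho=1/(16qJ^3)$. For every $N$, there exist an instance space and a concave 1-Lipschitz metric with the following property. Any learner that uses $N$ examples and at most $\frac14\exp(q^2/(3J))$ calls has regret at least $J\rho/10$, with probability at least $1/2$, for some distribution and some $\rho$-approximate LMO.

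*Proof.* See Appendix A.5. ∎

Taking $J$ to be a large constant shows that error $O(\rho)$ can require $\exp(\Omega(d))$ calls, whatever the sample size. For these parameters, Algorithm 2 attains error $O(\rho)$ with $N$ polynomial in $d$ and $\exp(O(d\log d))$ calls.

## 6 Plug-in Oracles, Fairness Metrics and Other Refinements

### 6.1 Plug-in Based Oracle

An accurate class probability model carries more information than an approximate LMO, and it removes the term $\rho^{1/3}N^{-1/6}$.

**Corollary 8 (Regret bound with a class probability model).** Let $\psi$ and all $\phi_k$ be $L$-Lipschitz. Suppose we are given $\hat\eta:\mathcal X\to\Delta_n$ and a number $\sigma\ge\mathbf E\|\hat\eta(X)-\eta(X)\|$. From $2N$ unlabeled instances, $N\ge2$, one can learn a classifier whose optimality and feasibility gaps are, with probability at least $1-3\delta$,
$$
O\left(L\Big(\sigma+\log N\sqrt{\frac{\log n}{N}}+\sqrt{\frac{\log(1/\delta)}N}\Big)\right).
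$$

*Proof.* Label the instances by sampling from $\hat\eta$, and write $\tilde C[h]$ for confusion matrices under the resulting distribution. For that distribution, the plug-in rule $x\mapsto\arg\min_j\sum_i\hat\eta_i(x)W_{ij}$ is an exact LMO. For every $h$,
$$
\|C[h]-\tilde C[h]\|=\big\|\mathbf E[(\eta(X)-\hat\eta(X))h(X)^\top]\big\|\le\sigma .
$$
So an optimal classifier for the original problem satisfies $\phi_k(\tilde C[h])-L\sigma\le0$ and $\psi(\tilde C[h])\le\psi^*+L\sigma$. Apply Theorem 5 with $\rho=0$ and these relaxed constraints. Passing back from $\tilde C$ to $C$ costs a further $L\sigma$. ∎

### 6.2 Polynomially Many Calls and No Labels

The probing reduction of Langford and Zadrozny (2005), applied along the rows of a Hadamard matrix as in Langford and Beygelzimer (2005), converts an LMO into a class probability model.

**Proposition 9 (Probing).** For any integer $B\ge1$, at most $2nB$ non-adaptive calls to a $\rho$-approximate LMO yield a model $\hat\eta$ with $\mathbf E\|\hat\eta(X)-\eta(X)\|\le3/B+6\sqrt\rho$.

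*Proof.* See Appendix A.6. ∎

With $B=\lceil\sqrt N\rceil$, Corollary 8 gives error $O(\sqrt\rho)+\tilde O(N^{-1/2})$ for every 1-Lipschitz problem, using $O(n\sqrt N)$ calls and no labels. Without labels, the term $\sqrt\rho$ cannot be improved (see the end of Appendix A.4).

### 6.3 Group-based Fairness Metrics

Besides the oracle guarantee, Sections 3 and 4 use only two facts. The set $\mathcal C$ is compact and convex, and $C[h]$ is the mean of an observable $\Delta_d$-valued statistic that is linear in $h$. Their results therefore hold for the confusion matrices of $m$ protected groups, with $d=mn^2$ and an LMO for those matrices. They also hold for an oracle that competes only with a hypothesis class, with $\mathcal C$ the closed convex hull of that class's confusion matrices.

## 7 Conclusions

We have determined, up to logarithmic factors, how well Lipschitz metrics can be optimized under Lipschitz constraints with an approximate cost-sensitive learner. Convexity is not needed for a rate that is logarithmic in the number of classes. Without it, the oracle error and the sampling error interact through the term $\rho^{1/3}N^{-1/6}$.

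Three questions remain. First, the upper and lower bounds differ by a factor of at most $O(\sqrt{\log n}\,\log N)$. Second, Algorithm 2 takes an upper bound on $\rho$ as input, and we do not know when this can be avoided. Third, with polynomially many calls an oracle-error term $O(\sqrt\rho)$ is attainable and $O(\rho)$ is not. The best dependence between these two is open.

## Appendix A. Proofs

### A.1 Proof of Theorem 2 (Path Estimator)

We begin with a standard PAC-Bayes estimate.

**Lemma 10.** Let $z_1,\dots,z_N$ be i.i.d., let $|f(\omega,z)|\le b(\omega)<\infty$, and put $T(\omega)=\frac1N\sum_\ell f(\omega,z_\ell)-\mathbf E_zf(\omega,z)$. Consider finitely many distributions $\nu$ on $\omega$, each with $\mathrm{KL}(\nu\|\nu_0)\le A$ and $\mathbf E_\nu b^2\le B^2$, where $\nu_0$ is fixed. Then
$$
\mathbf E\max_\nu|\mathbf E_\nu T|\le B\sqrt{2(A+\log2)/N}.
$$

*Proof.* For $u>0$, let $Q=\mathbf E_{\nu_0}\exp(u|T|-u^2b^2/(2N))$. Hoeffding's lemma gives $\mathbf EQ\le2$. The Donsker–Varadhan inequality gives $u\,\mathbf E_\nu|T|\le A+\log Q+u^2B^2/(2N)$ for every $\nu$. Take the maximum over $\nu$, use $\mathbf E\log Q\le\log2$, and optimize $u$. ∎

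We now prove the theorem. If $\epsilon>1$, it follows from $|H(W)|\le1$, so assume $\epsilon\le1$. By Jensen's inequality,
$$
\exp(\mathbf E\|G\|_\infty^2/4)\le d\,\mathbf Ee^{G_{11}^2/4}=\sqrt2\,d\le d^{3/2},
$$
so $\mathbf E\|G\|_\infty^2\le\lambda^2$. The parameter choices give
$$
1\le M\le\sqrt N,\qquad M\rho\le\epsilon,\qquad s_M\lambda=M\epsilon\le1,\qquad s_M\le 1.
$$

**Bias.** Fix $W$ in the unit ball. Let $m_t=\mathbf E_GH(W+s_tG)$ for $0\le t\le M+1$. For $1\le t\le M$, let
$$
v_t=\mathbf E_G\langle W+s_tG,C[g_{W+s_tG}]\rangle,\qquad a_t=\mathbf E_G\langle G,C[g_{W+s_tG}]\rangle .
$$
The expectation of $\hat H(W)$ over the sample is $\bar H(W)=v_M-\kappa\sum_{t=1}^Ma_t$. Since $\mathbf E\|W+s_tG\|_\infty\le2$ for $t\le M$, inequality (2) gives $m_t\le v_t\le m_t+4\rho$.

The matrix $C[g_{W+s_tG}]$ lies in $\mathcal C$, so it is a candidate in the minimum defining $H(W+s_{t\pm1}G)$. Hence $m_{t\pm1}\le v_t\pm\kappa a_t$, and therefore
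$$
m_{t+1}-m_t-4\rho\le\kappa a_t\le m_t-m_{t-1}+4\rho .
$$
Summing over $t$ gives
$$
m_0-4M\rho\le\bar H(W)\le m_1+(m_M-m_{M+1})+4(M+1)\rho .
$$
Here $m_0=H(W)$, concavity gives $m_1\le m_0$, and $m_M-m_{M+1}\le\kappa\lambda=\epsilon$. Thus
$$
|\bar H(W)-H(W)|\le9\epsilon. \tag{6}
$$

**Sampling error.** Define $\hat v_t$ and $\hat a_t$ by replacing $C$ with $\hat C$, so that $\hat H=\hat v_M-\kappa\sum_t\hat a_t$.

For $\hat v_M$, apply Lemma 10 with $\omega\sim N(W,s_M^2I)$, prior $N(0,s_M^2I)$, and $f(\omega,(x,y))=\langle\omega,e_yg_\omega(x)^\top\rangle$. We may take $b(\omega)=\|\omega\|_\infty$, $B=2$ and $A=s_M^{-2}$. Since $A+\log2\le2s_M^{-2}$,
$$
\mathbf E\max_{W\in\mathcal N}|\hat v_M-v_M|\le\frac4{s_M\sqrt N}. \tag{7}
$$

The integrand of $\hat a_t$ depends on both $G$ and $W+s_tG$, which together determine $W$. To apply the lemma, we split the noise. Write $G=(G'+G'')/\sqrt2$ with $G',G''$ independent standard Gaussian matrices. By exchangeability, every bounded measurable matrix-valued $\Phi$ satisfies
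$$
\mathbf E\langle G,\Phi(G)\rangle=\sqrt2\,\mathbf E\langle G'',\Phi(G)\rangle .
$$
It follows that $\hat a_t-a_t=\mathbf E_\nu T$, where $\nu$ is the law of $\omega=(W',G'')$ with $W'=W+s_tG'/\sqrt2$, and
$$
f(\omega,(x,y))=\sqrt2\,\big\langle G'',\ e_y\,g_{W'+s_tG''/\sqrt2}(x)^\top\big\rangle .
$$
This function does not depend on $W$. Let $\nu_0$ be the law of $\omega$ when $W=0$. Then $\mathrm{KL}(\nu\|\nu_0)=\|W\|^2/s_t^2\le s_t^{-2}$. With $b=\sqrt2\|G''\|_\infty$ and $B=\sqrt2\lambda$, Lemma 10 gives
$$
\mathbf E\max_{W\in\mathcal N}|\hat a_t-a_t|\le\frac{3\lambda}{s_t\sqrt N}. \tag{8}
$$

Since $\kappa/s_t=1/t$, inequalities (7) and (8) yield
$$
\mathbf E\max_{\mathcal N}|\hat H-\bar H|\le\frac{4\lambda}{M\epsilon\sqrt N}+\frac{3\lambda(1+\log M)}{\sqrt N}.
$$
The definition of $M$ gives $1/(M\epsilon)\le2(\rho/\epsilon^2+1)$, and we have $\rho\lambda/\sqrt N\le\epsilon^3$. The right side is therefore at most $8\epsilon+\lambda(11+2\log N)/\sqrt N$.

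Finally, $\hat H(W)$ is an average of $N$ terms, one for each example, of absolute value at most $1+2s_M\lambda\le3$. By McDiarmid's inequality, with probability at least $1-\delta$ the quantity $\max_{\mathcal N}|\hat H-\bar H|$ exceeds its mean by at most $3\sqrt{2\log(1/\delta)/N}$. Adding (6) completes the proof. ∎

### A.2 Proofs of Lemma 3 and Proposition 4 (Convex Problems)

*Proof of Lemma 3.* Let $F^*(W)=\max_{\xi\in\Delta_d}\{\langle W,\xi\rangle-F(\xi)\}$. For $C\in\Delta_d$, the minimax theorem and the Lipschitz property give
$$
\max_{\|W\|\le1}\{\langle W,C\rangle-F^*(W)\}=\min_{\xi\in\Delta_d}\{F(\xi)+\|C-\xi\|\}=F(C).
$$
Algorithm 1 is projected gradient ascent on the concave functions $W\mapsto\langle W,Z_t\rangle-F^*(W)$, with supergradients of norm at most $\sqrt2$. Its regret against the unit ball is at most $\sqrt{2N}$ (Zinkevich, 2003). With $\bar Z=\frac1N\sum_tZ_t$, this means
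$$
F(\bar Z)\le\frac1N\sum_t\big(\langle W_t,Z_t\rangle-F^*(W_t)\big)+\sqrt{2/N}.
$$
Given the past, $Z_t$ has mean $C[h_t]$. By (2), $\langle W_t,C[h_t]\rangle-F^*(W_t)\le\min_{\mathcal C}F+2\rho$. By the Hoeffding–Azuma inequality, except with probability $\delta/3$,
$$
\frac1N\sum_t\langle W_t,Z_t-C[h_t]\rangle\le\sqrt{2\log(3/\delta)/N}.
$$
A sum of $N$ Hilbert-space martingale differences of norm at most $b$ has norm at least $u$ with probability at most $2e^{-u^2/(2Nb^2)}$ (Pinelis, 1994). With $b=\sqrt2$, this gives $\|\bar Z-C[\bar h]\|\le2\sqrt{\log(3/\delta)/N}$ except with probability $2\delta/3$. Adding the three error terms proves the lemma. ∎

*Proof of Proposition 4.* Let $C=C[\bar h]$ and $v=\max\{0,\max_k\phi_k(C)\}$. Lemma 3 gives $\psi(C)+2v/r\le\psi^*+L'\zeta$, which bounds the regret. Mixing $C$ with $C'$, with weight $v/(v+r)$ on $C'$, gives a feasible matrix. Hence $\psi^*\le\psi(C)+v/r$. The two inequalities give $v\le rL'\zeta$. ∎

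### A.3 Proof of Theorem 5 (Arbitrary Lipschitz Problems)

Given $S_1$, the integrand in (5) is at most $1+2s_M\|G\|_\infty$ in absolute value, so its second moment is at most $9$. By Chebyshev's inequality and a union bound, the Monte Carlo error in step 2 is at most $N^{-1/2}$ on all of $\mathcal N$, except with probability $\delta$. Together with (4) and Theorem 2, this shows that $\max_{\mathcal N}|\hat H-H|\le\alpha$ with probability at least $1-2\delta$. We work on this event.

Every $C\in\mathcal C$ satisfies $\langle W,C\rangle\ge H(W)\ge\hat H(W)-\alpha$ on $\mathcal N$. Thus $\mathcal C\subseteq\hat{\mathcal C}$, so $\psi(\hat\xi)\le\psi^*$ and $\phi_k(\hat\xi)\le0$ for all $k$.

Conversely, $H(W)-\langle W,\hat\xi\rangle\le2\alpha$ on $\mathcal N$. This function equals $\min_{C\in\mathcal C}\langle W,C-\hat\xi\rangle$, so it is $\sqrt2$-Lipschitz in $W$. By (3), $\operatorname{dist}(\hat\xi,\mathcal C)\le2\alpha+\sqrt{2/N}$.

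The target $\hat\xi$ is independent of $S_2$. By Lemma 3, except with probability $\delta$,
$$
\|C[\bar h]-\hat\xi\|\le2\alpha+\sqrt{2/N}+\zeta=O(\mathcal E).
$$
Both claims follow from the Lipschitz property. ∎

### A.4 Proof of Theorem 6 (Optimality of the Rate)

It suffices to give one construction for each of the three terms of $R$ and to use the one for the largest term. The first two are standard and use convex metrics. Classes that are not mentioned have probability zero.

**The term $N^{-1/2}$.** Let $\mathcal X=\{1,2\}$, $Y=X$, and $\mathbf P(X=1)=\frac12\pm b$ with $b=1/(8\sqrt N)$. The two distributions share an exact oracle. Take $\psi(C)=|C_{11}-\frac14|$, whose optimal value is $0$ under both.

No classifier has regret at most $b/8$ under both distributions. Such a classifier would have $h_1(1)\ge1/5$, so its two values of $C_{11}$ would differ by at least $2b/5>b/4$. The KL divergence between the two samples is at most $32b^2N=1/2$, so their total variation distance is at most $1/2$. Every learner therefore has regret above $b/8$, with probability at least $1/4$, under one of the two distributions.

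**The term $\rho$.** Let $X$ be uniform on $[2N]$, and let $\eta(x)=\frac{1+\rho s_x}2e_1+\frac{1-\rho s_x}2e_2$ with independent uniform signs $s_x$. The oracle that is exact for $(e_1+e_2)/2$ is $\rho$-approximate for every choice of signs. Take $\psi(C)=(1-C_{11}-C_{22})/2$.

Let $A\in[0,1]$ be the probability that the learned classifier does not predict the class favored by $s_X$. The regret is at least $\rho A/2$. At least half of the instances are unseen, so $\mathbf EA\ge1/4$, and hence $\mathbf P(A>1/8)\ge1/7$. The same bound holds for some fixed choice of signs.

**Two tools for the remaining term.** Suppose $n\ge2q+2$. Choose disjoint sets $U,V\subseteq[n]\setminus\{1,2\}$ of size $q$, and let $\gamma=1/(32q)$. For $u\in U$, $v\in V$ and $|z|\le2\gamma$, define the class probability vector
$$
p(u,v,z)=\big(\tfrac14+z\big)e_1+\big(\tfrac14-z\big)e_2+\tfrac14e_u+\tfrac14e_v .
$$
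The first lemma shows that one loss matrix in the unit ball can encode $q^2$ separate thresholds on $z$.

**Lemma 11.** For each $\tau\in[-2\gamma,2\gamma]^{U\times V}$, there is a matrix $W^\tau$ with $\|W^\tau\|\le1$ and the following expected costs under $p(u,v,z)$. Predicting class $1$ costs $z-4\gamma$, and the cheapest other prediction costs $\tau_{uv}-4\gamma$.

*Proof.* Set $W_{11}=\frac12-8\gamma$, $W_{21}=-\frac12-8\gamma$, $W_{uu}=-16\gamma$ and $W_{vu}=4\tau_{uv}$, with all other entries zero. The squared norm is at most $\frac12+128\gamma^2+256q\gamma^2+64q^2\gamma^2\le1$. Predicting $1$ costs $z-4\gamma$, and predicting $u$ costs $\tau_{uv}-4\gamma\le-2\gamma$. Every other prediction costs either $0$ or some $\tau_{u'v}\ge-2\gamma$. ∎

The second lemma bounds the loss from deciding with the wrong value of $z$. Fix $W\in[0,1]^d$ and $(u,v)$. The cost of prediction $j$ is an affine function of $z$, which we extend to $\mathbb R$. Its slope is $W_{1j}-W_{2j}\in[-1,1]$. Let $j(z)$ be the smallest minimizer, and let $b(z)$ be its slope. Since the minimum cost is concave in $z$, the function $b$ is non-increasing.

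**Lemma 12.** Under $p(u,v,z')$, the prediction $j(z)$ costs at most $|z'-z|\,|b(z)-b(z')|$ more than the optimal prediction.

*Proof.* The cost of $j(z)$ minus the cost of $j(z')$ is an affine function with slope $b(z)-b(z')$, and it is non-positive at $z$. ∎

**The term $Q/\sqrt N$, where $Q=\min\{n,(\rho N)^{1/3}\}$.** If $Q<66$, the first construction suffices. Otherwise take $q=\lfloor(Q-2)/2\rfloor$. Then $q\ge32$, $q\ge Q/3$, $n\ge2q+2$ and $q^3\le\rho N$. If $q>1/\rho$, then $q/\sqrt N\le\sqrt{\rho/q}<\rho$, and the second construction suffices. We may therefore assume $q\le1/\rho$, which gives $q^4\le N$. Put $\beta=q/(64\sqrt N)$. Then
$$
\beta\le\gamma/2,\qquad \beta^2/\gamma\le\rho .
$$

*Distributions.* There is a set $\Theta\subseteq\{\pm1\}^{U\times V}$ with $\log|\Theta|\ge q^2/100$ such that, for every ordered pair of distinct $\theta,\theta'\in\Theta$,
$$
\#\{(u,v):\theta_{uv}=1,\ \theta'_{uv}=-1\}\ge q^2/8. \tag{9}
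$$
To see this, draw $\lceil e^{q^2/100}\rceil$ uniform sign matrices. By Hoeffding's inequality, each ordered pair violates (9) with probability at most $e^{-q^2/32}$. The union bound applies because $4e^{q^2/50-q^2/32}<1$.

Let $X=(u,v,z)$ be uniform on $U\times V\times[-\gamma,\gamma]$. Under $D_\theta$, the class probabilities are $p(u,v,z+\beta\theta_{uv})$. Under $D_0$, they are $p(u,v,z)$. Write $H_\theta$ for the optimal cost under $D_\theta$.

*Oracle.* The oracle answers $W$ with the classifier that predicts $j(z)$. This is optimal for $D_0$ and does not depend on $\theta$. Since $b$ is monotone with values in $[-1,1]$,
$$
\int_{\mathbb R}|b(z)-b(z\pm\beta)|\,dz\le2\beta .
$$
The density of $z$ is $1/(2\gamma)$. By Lemma 12, the oracle's excess cost under every $D_\theta$ is at most $\beta^2/\gamma\le\rho$.

*Metric.* Let $W_\theta$ be the matrix of Lemma 11 with $\tau=-2\gamma\theta$. Define
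$$
\psi(C)=\min_{\theta\in\Theta}\big\{\langle W_\theta,C\rangle-H_\theta(W_\theta)\big\}.
$$
This function is concave and 1-Lipschitz. Since $|z+\beta\theta_{uv}|\le3\gamma/2$, predicting class $1$ is optimal for $W_{\theta'}$ exactly when $\theta'_{uv}=-1$. Consequently,
$$
H_\theta(W_{\theta'})=-4\gamma+\frac1{q^2}\sum_{u,v}\Big(\beta\theta_{uv}\mathbf 1[\theta'_{uv}=-1]-2\gamma\mathbf 1[\theta'_{uv}=1]\Big).
$$
By (9), $H_\theta(W_{\theta'})-H_{\theta'}(W_{\theta'})\ge\beta/4$ for $\theta'\ne\theta$. So on the achievable set of $D_\theta$, every term of $\psi$ indexed by $\theta'\ne\theta$ is at least $\beta/4$. The term indexed by $\theta$ has minimum $0$. Hence $\psi^*=0$.

*A good classifier identifies $\theta$.* Suppose $h$ has regret below $\beta/8$ under $D_\theta$. Then its excess cost for $W_\theta$ is below $\beta/8\le\gamma/16$. A wrong decision on whether to predict class $1$ costs at least $\gamma/2$, so
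$$
\mathbf E_X\big|h_1(X)-\mathbf 1[\theta_{uv}=-1]\big|<1/8 .
$$
Distinct members of $\Theta$ differ in at least a quarter of their entries, and the law of $X$ does not depend on $\theta$. So for a given $h$, at most one $\theta\in\Theta$ satisfies this inequality.

*The sample does not identify $\theta$.* Bounding KL by $\chi^2$ gives $\mathrm{KL}(D_\theta\|D_0)\le2\beta^2/(\frac14-\gamma)\le10\beta^2$. For uniform $\theta\in\Theta$, Fano's inequality shows that every estimator of $\theta$ errs with probability at least
$$
1-\frac{10N\beta^2+\log2}{q^2/100}\ge\frac12 .
$$
For some $\theta$, the regret is therefore at least $\beta/8\ge Q/(1536\sqrt N)$ with probability at least $1/2$. ∎

**Learners without labels.** For $n\ge66$, use the last construction with $q=32$ and $\beta=\min\{\gamma/2,\sqrt{\rho\gamma}\}$. Neither the instances nor the oracle depend on $\theta$. A learner without labels therefore has regret at least $\beta/8=\Omega(\sqrt\rho)$, with probability at least $1-1/|\Theta|$, for some $\theta$.

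### A.5 Proof of Theorem 7 (Number of Oracle Calls)

We keep $U,V,\gamma$ and $p$ from Appendix A.4. Put $z_i=\gamma i/J$ for $i\in[J]$ and $\beta=\gamma/(2J)$, so that $\rho=4\beta/J^2$. Let $X=(u,v,i,a)$ be uniform on $U\times V\times[J]\times[P]$. Limits below are taken as $P\to\infty$ with $N,q,J$ fixed, and they are uniform over learners.

Under $D_0$, the class probabilities are $p(u,v,z_i)$. Draw $\theta$ uniformly from $[J]^{U\times V}$, and draw independent uniform signs $s_x$. Under $D_{\theta,s}$, the class probabilities at $x=(u,v,i,a)$ are
$$
p\big(u,v,\ z_i+\beta s_x\mathbf 1[i=\theta_{uv}]\big).
$$

*Metric.* Let $W_\theta$ be the matrix of Lemma 11 with $\tau_{uv}=z_{\theta_{uv}}$. Define $\psi(C)=\min_\theta\{\langle W_\theta,C\rangle-H_0(W_\theta)\}$, where $H_0$ is the optimal cost under $D_0$. Then $\psi\ge0$ on the achievable set of $D_0$.

Under $D_{\theta,s}$, the optimal cost for $W_\theta$ falls by $\beta$ on instances with $i=\theta_{uv}$ and $s_x=-1$, and is unchanged elsewhere. So with probability $1-o(1)$,
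$$
\psi^*\le-\frac{\beta}{2J}+o(1)=-\frac{J\rho}8+o(1).
$$

*Oracle.* Let $\Omega_0(W)$ predict $j(z_i)$, which is optimal for $D_0$. The oracle for $D_{\theta,s}$ returns $\Omega_0(W)$ whenever that classifier is $\rho$-optimal, and returns an optimal classifier otherwise.

Fix $W$. For each pair $(u,v)$, put $w_{uvi}=b(z_i-\beta)-b(z_i+\beta)\ge0$, where $b$ is the slope function of that pair. The sum over $i$ telescopes, so $\sum_iw_{uvi}\le2$. By Lemma 12, for every $s$ the excess cost of $\Omega_0(W)$ is at most
$$
\frac{\beta}{Jq^2}\sum_{u,v}w_{uv\theta_{uv}}. \tag{10}
$$
The variables $w_{uv\theta_{uv}}/2$ are independent, lie in $[0,1]$, and have mean at most $1/J$. By the multiplicative Chernoff bound, (10) exceeds $4\beta/J^2=\rho$ with probability at most $e^{-q^2/(3J)}$.

*Simulation.* Run the learner on a sample from $D_{\theta,s}$, but answer its calls with $\Omega_0$. With probability $1-o(1)$, the sampled instances are distinct. Given this event, averaging over $s$ shows that the sample is independent of $\theta$, and hence so are the queries. By a union bound, the simulated run equals the true run with probability at least $3/4-o(1)$.

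Let $h$ be the output of the simulated run. Its confusion matrices under $D_{\theta,s}$ and $D_0$ differ by
$$
\frac{\beta}{|\mathcal X|}\sum_xs_x\mathbf 1[i=\theta_{uv}]\,(e_1-e_2)h(x)^\top .
$$
Given $\theta$, the sample and $h$, the signs at unsampled instances are independent and uniform. The expected norm of this difference is therefore $O(N/|\mathcal X|+|\mathcal X|^{-1/2})$. So with probability $1-o(1)$, we have $\psi(C[h])\ge-o(1)$ under $D_{\theta,s}$.

The regret of the true run is thus at least $J\rho/8-o(1)$ with probability at least $3/4-o(1)$. Taking $P$ large and fixing a suitable $(\theta,s)$ proves the theorem. ∎

### A.6 Proof of Proposition 9 (Probing)

Let $n'<2n$ be the least power of two with $n'\ge n$. Let $r^1,\dots,r^{n'}\in\{\pm1\}^n$ be the rows of a Hadamard matrix of order $n'$, restricted to the first $n$ columns. Then $\sum_ar^a(r^a)^\top=n'I$. Put $p_a(x)=\mathbf P(r^a_Y=1\mid X=x)$, so that $\eta=\frac1{n'}\sum_a(2p_a-1)r^a$.

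For $b\in[B]$, let $t_b=(b-\frac12)/B$. For each pair $(a,b)$, query the matrix with
$$
W_{i1}=t_b\mathbf 1[r^a_i=-1],\qquad W_{ij}=(1-t_b)\mathbf 1[r^a_i=1]\quad(j\ge2).
$$
Let $g_{ab}(x)$ be the probability that the returned classifier predicts class $1$. Its excess cost at $x$ is $|p_a-t_b|\,w_{ab}$, where $w_{ab}=|g_{ab}-\mathbf 1[p_a\ge t_b]|$. Let $\varrho_a(x)$ be the average of these excess costs over $b$. Then $\mathbf E\varrho_a(X)\le\rho$.

For $u>0$, at most $2uB+1$ thresholds lie within distance $u$ of $p_a$. Hence $\frac1B\sum_bw_{ab}\le2u+1/B+\varrho_a/u$. Also, $\frac1B\sum_b\mathbf 1[p_a\ge t_b]$ is within $1/(2B)$ of $p_a$. Optimizing $u$ shows that $\hat p_a=\frac1B\sum_bg_{ab}$ satisfies
$$
|\hat p_a-p_a|\le\frac3{2B}+\sqrt{8\varrho_a}.
$$
Let $\hat\eta$ be the Euclidean projection of $\frac1{n'}\sum_a(2\hat p_a-1)r^a$ onto $\Delta_n$. By orthogonality,
$$
\|\hat\eta-\eta\|\le2\Big(\frac1{n'}\sum_a(\hat p_a-p_a)^2\Big)^{1/2}\le\frac3B+2\Big(\frac8{n'}\sum_a\varrho_a\Big)^{1/2}.
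$$
Taking expectations and applying Jensen's inequality gives the bound $3/B+6\sqrt\rho$. ∎
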